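# A SHORT PROOF OF ROBERTSON'S THEOREM ON ESTIMATING A σ-LATTICE MEASURABLE DENSITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Suppose that a probability density on a totally finite measure space is known to be measurable with respect to a σ-lattice. Robertson [11, Theorems 3.2 and 3.3] proved that its maximum likelihood estimate is the conditional expectation of a histogram, given a finite lattice determined by the sample. He assumed that the σ-lattice is closed under arbitrary unions and intersections, that any two points have a unique least upper bound in the induced ordering, and that all cells of the histogram have positive measure. We give a short, self-contained proof. Of the three assumptions it needs only the last, and only for the cells which contain observations.

Let $(\Omega,\mathcal A,\mu)$ be the measure space; until Section 5, $\mu(\Omega)<\infty$. Let $\mathcal L\subset\mathcal A$ be a σ-lattice, that is, a family which contains $\emptyset$ and $\Omega$ and is closed under countable unions and intersections. A real function $h$ is *$\mathcal L$-measurable* if $[h>t]\in\mathcal L$ for all real $t$. In that case $[h\ge t]=\bigcap_m[h>t-1/m]$ is in $\mathcal L$ too. The observations are $\omega_1,\dots,\omega_n$, their empirical measure is $P_n$, and the likelihood of a density $h$ is $\ell(h)=\prod_i h(\omega_i)$. As in [11], an $\mathcal L$-measurable density of greatest likelihood is called a *maximizing function*.

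Conditional expectation given a σ-lattice is due to Brunk [3]. We use the definition in the form adopted in [11], writing $\mathcal B$ for the Borel sets of the line.

**DEFINITION 1.1.** Let $\mathcal M\subset\mathcal A$ be a σ-lattice and let $g$ be square integrable. A square integrable, $\mathcal M$-measurable function $h$ is a version of $E_\mu(g\mid\mathcal M)$ if

$$\int (g-h)u\,d\mu\le 0\quad\text{for all square integrable, $\mathcal M$-measurable }u,\tag{1.1}$$

$$\int_B (g-h)\,d\mu=0\quad\text{for all }B\in h^{-1}(\mathcal B).\tag{1.2}$$

Robertson uses least upper bounds to reduce the problem to a finite space, where it had been solved in [10]. The finite problem is now usually treated by constructing the least squares projection, deriving its properties, and showing by a convexity inequality that it minimizes every Bregman loss (Barlow, Bartholomew, Bremner and Brunk [1, Theorem 1.10]). Jordan, Mühlemann and Ziegel [7] obtain this optimality by optimizing each level set and integrating over the levels. Sager [12] treats density estimation for general σ-lattices, and Polonik [9] describes the estimate through excess masses and concave majorants. In view of these papers we claim no priority for the weaker hypotheses. Our contribution is the proof.

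We start from the likelihood instead of the projection. A maximizing function $\hat f$ exists by compactness in $\mathbb R^n$. Products of non-negative $\mathcal L$-measurable functions are $\mathcal L$-measurable, so $\hat f$ can be compared with $(1+\varepsilon u)\hat f$. The terms of first order in $\varepsilon$ are precisely (1.1) and (1.2). Thus we need no ordering of $\Omega$, no separate finite case, no projection theorem and no convexity inequality. The existence of the conditional expectation, and the fact that it is a density, come out of the same argument.

Two devices are adapted from log-concave density estimation. The functions $f_x$ of Section 3 are analogues of the tent functions of Cule, Samworth and Stewart [4]. Our perturbation is, to first order, the perturbation of the log-density used by Dümbgen and Rufibach [5, Theorem 2.2].

Sections 2 and 3 contain the proof. Section 4 shows that the same first order conditions give Robertson's pointwise consistency theorems for the second and third examples below. Section 5 concerns infinite measures.

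**EXAMPLE 1.1.** The space $\Omega$ is finite, each point has positive mass, and $\mathcal L$ is arbitrary.

**EXAMPLE 1.2.** Take $\Omega=[c,d]$ with Lebesgue measure, and let $\mathcal L$ consist of $\emptyset$ and the intervals containing a given point $a$. The $\mathcal L$-measurable densities are those unimodal at $a$. The case $a=c$ is Grenander's problem [6].

**EXAMPLE 1.3.** Take $\Omega=[0,1)^r$ with Lebesgue measure, and let $\mathcal L$ consist of the measurable upper sets for the coordinatewise ordering. The $\mathcal L$-measurable densities are those non-decreasing in each coordinate. The case $r=2$ is Example 4.1 of [11].

## 2. Two properties of σ-lattices

Among the members of $\mathcal L$ containing $\omega_i$ there is one of least measure: intersect a sequence whose measures tend to the infimum. Fix such a set and call it $L_i$. If there is a smallest member containing $\omega_i$, as there is in [11] and in our examples, we choose that one.

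**REMARK 2.1.** *If $h$ is $\mathcal L$-measurable, then $h\ge h(\omega_i)$ almost everywhere on $L_i$.* Indeed, $L_i\cap[h\ge h(\omega_i)]$ belongs to $\mathcal L$ and contains $\omega_i$, so it has the same measure as $L_i$.

**REMARK 2.2.** *If $g$ and $h$ are non-negative and $\mathcal L$-measurable, so is $gh$.* Indeed, for $t\ge0$ the set $[gh>t]$ is the union of the sets $[g>q]\cap[h>t/q]$ over the positive rationals $q$.

## 3. The maximum likelihood estimate

For $x\in[0,\infty)^n$ put

$$f_x=\max_i\,x_iI_{L_i}.$$

This function is $\mathcal L$-measurable, because each set $[f_x>t]$ is either $\Omega$ or a union of some of the $L_i$.

**THEOREM 3.1.** *Suppose $\mu(L_i)>0$ for all $i$. Then there is a maximizing function of the form $f_x$, and its likelihood is positive. Every maximizing function agrees almost everywhere with a maximizing function of this form.*

**PROOF.** The set $K=\{x\in[0,\infty)^n:\int f_x\,d\mu\le1\}$ is closed, and it is bounded since $x_i\mu(L_i)\le1$ on $K$. It contains all sufficiently small positive vectors. Hence $\prod_i x_i$ attains a maximum $M>0$ at some $x\in K$. We have $\int f_x\,d\mu=1$, since otherwise $x$ could be scaled up, and $\ell(f_x)\ge M$, since $f_x(\omega_i)\ge x_i$.

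Let $h$ be any $\mathcal L$-measurable density and put $y_i=h(\omega_i)$. By Remark 2.1, $f_y\le h$ almost everywhere. So $y\in K$ and $\ell(h)=\prod_i y_i\le M$, which shows that $f_x$ is maximizing. If $h$ is also maximizing, then $y$ can serve as $x$, and the two densities $f_y\le h$ must agree almost everywhere. ∎

**THEOREM 3.2.** *Suppose $\mu(L_i)>0$ for all $i$, and let $\hat f$ be a maximizing function of the form $f_x$. Then*

$$\int u\,dP_n\le\int u\hat f\,d\mu\quad\text{for all bounded, $\mathcal L$-measurable }u,\tag{3.1}$$

$$P_n(B)=\int_B\hat f\,d\mu\quad\text{for all }B\in\hat f^{-1}(\mathcal B).\tag{3.2}$$

**PROOF.** Let $u$ be either a bounded $\mathcal L$-measurable function or one of the functions $\pm I_B$. For all small $\varepsilon>0$, the function $(1+\varepsilon u)\hat f$ is non-negative and $\mathcal L$-measurable. In the first case this is Remark 2.2. In the second we have multiplied some of the finitely many values of $\hat f$ by $1\pm\varepsilon$, which does not change their order.

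Divide this function by its integral and compare its likelihood with that of $\hat f$. Cancelling $\ell(\hat f)>0$, we get

$$\prod_{i=1}^n\bigl(1+\varepsilon u(\omega_i)\bigr)\le\Bigl(1+\varepsilon\int u\hat f\,d\mu\Bigr)^n .$$

Both sides equal $1$ at $\varepsilon=0$, so the coefficients of $\varepsilon$ satisfy $\sum_i u(\omega_i)\le n\int u\hat f\,d\mu$. This gives (3.1) and, on using both signs, (3.2). ∎

We now form the histogram. Partition $S=\bigcup_iL_i$ into *cells* $A_1,\dots,A_k$, two points being in the same cell when they belong to exactly the same sets $L_i$. Under Robertson's assumptions these are his sets $A_j$, since his construction assigns each point to the intersection of all the $L_i$ containing it. Let $n_j$ be the number of observations in $A_j$. Let $\mathcal L_n$ consist of $\emptyset$, $\Omega$ and the unions of cells which belong to $\mathcal L$. The next statement is Robertson's theorem, with uniqueness added.

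**THEOREM 3.3.** *Suppose $\mu(A_j)>0$ whenever $n_j>0$, and put*

$$\hat g=\sum_{j:\,n_j>0}\frac{n_j}{n\,\mu(A_j)}\,I_{A_j}.$$

*Then there is a maximizing function $\hat f$, constant on each cell and zero outside $S$, such that*

$$\hat f=E_\mu(\hat g\mid\mathcal L_n).$$

*Every version of this conditional expectation, and every maximizing function, equals $\hat f$ almost everywhere.*

**PROOF.** The set $L_i$ contains the cell of $\omega_i$, so $\mu(L_i)>0$ and Theorem 3.1 applies. Let $\hat f$ be any maximizing function of the form $f_x$. It is $\mathcal L_n$-measurable because each $L_i$ is in $\mathcal L_n$.

An $\mathcal L_n$-measurable function is constant on each cell and on $\Omega-S$, and so is $I_B$ for $B\in\hat f^{-1}(\mathcal B)$. Any such function $u$ is bounded and satisfies $\int u\,dP_n=\int u\hat g\,d\mu$. Hence (3.1) and (3.2) give (1.1) and (1.2), and $\hat f=E_\mu(\hat g\mid\mathcal L_n)$.

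If $h$ and $h'$ are two versions, they take finitely many values, so (1.2) and (1.1) give $\int h^2\,d\mu=\int\hat gh\,d\mu\le\int h'h\,d\mu$. Adding the same inequality with $h$ and $h'$ interchanged yields $\int(h-h')^2\,d\mu\le0$. Uniqueness of the maximizing function now follows from the last part of Theorem 3.1. ∎

Since versions are constant on cells, they all agree at the observations. Thus every non-negative version is a maximizing function.

Theorem 3.2 of [11] is the same result with $\Omega-S$ discarded and each cell regarded as a point of mass $\mu(A_j)$. To pass to that form, extend a test function $u$ from $S$ to $\Omega$ by giving it its least value on $\Omega-S$. The extension is $\mathcal L_n$-measurable, and the integrals in (1.1) and (1.2) are unchanged because $\hat f=\hat g=0$ outside $S$.

**REMARK 3.1.** The proof applies unchanged to any finite measurable partition of $\Omega$ in which each $L_i$ is a union of cells and the occupied cells have positive measure. In Example 1.1 we may take single points as cells, and then $\mathcal L_n=\mathcal L$. In Example 1.2, if no observation equals $a$, we may cut $[c,d]$ at $a$ and at the observations. Here $\{a\}$ is a cell, and each observation joins the adjacent interval on the side toward $a$. In Example 1.3 we may take the grid of half-open boxes determined by the coordinates of the observations.

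**REMARK 3.2.** For these last two partitions we also have $\hat f=E_\mu(\hat g\mid\mathcal L)$, as in Theorems 3.4 and 4.2 of [11]. For $s\in(0,1)^r$, with $r=1$ in Example 1.2, let $\pi_s$ send each cell to its point with relative coordinates $s$. This map preserves order, and in Example 1.2 it fixes $a$. So if $u$ is square integrable and $\mathcal L$-measurable, then $u\circ\pi_s$ is $\mathcal L_n$-measurable and $\int(\hat g-\hat f)(u\circ\pi_s)\,d\mu\le0$. Since $\hat g-\hat f$ is constant on cells, integration over $s$ gives $\int(\hat g-\hat f)u\,d\mu\le0$.

## 4. Consistency

Let the observations now be independent, with distribution $P$ and $\mathcal L$-measurable density $f$. Let $\hat f_n$ be any maximizing function for the first $n$ of them, and put

$$\Delta_n=\sup_{L\in\mathcal L}|P_n(L)-P(L)|.$$

Inequality (4.1) below is the basic inequality of Polonik's excess mass method [8]. Here it follows directly from Theorem 3.2.

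**LEMMA 4.1.** *Suppose $\mu(L_i)>0$ for all $i$. If $0<\mu(J)<\infty$, then*

$$\sup_J\hat f_n\ge\inf_Jf-\frac{2\Delta_n}{\mu(J)},\qquad \inf_J\hat f_n\le\sup_Jf+\frac{2\Delta_n}{\mu(J)}.$$

**PROOF.** By Theorem 3.1, $\hat f_n$ agrees almost everywhere with a maximizing function $\hat f$ of the form $f_x$. For $t>0$ put $U=[\hat f>t]$ and $V=[f>t]$. By (3.1) and (3.2),

$$P_n(V)-t\mu(V)\le\int_V(\hat f-t)\,d\mu\le\int_U(\hat f-t)\,d\mu=P_n(U)-t\mu(U).$$

Therefore

$$\int_{U\triangle V}|f-t|\,d\mu=[P(V)-t\mu(V)]-[P(U)-t\mu(U)]\le2\Delta_n.\tag{4.1}$$

The first assertion is trivial unless $\sup_J\hat f_n<\inf_Jf$. For $t$ strictly between these numbers, almost all of $J$ lies in $V-U$, so $(\inf_Jf-t)\mu(J)\le2\Delta_n$. Let $t$ decrease to $\sup_J\hat f_n$.

Likewise, if $\sup_Jf<t<\inf_J\hat f_n$, then almost all of $J$ lies in $U-V$, so $(t-\sup_Jf)\mu(J)\le2\Delta_n$. Letting $t$ increase to $\inf_J\hat f_n$ gives the second assertion. ∎

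**THEOREM 4.1.** *In Example 1.2, put $f=0$ outside $\Omega$. With probability one, for every $\nu\in\Omega$ other than $a$, both $\liminf_n\hat f_n(\nu)$ and $\limsup_n\hat f_n(\nu)$ lie in the closed interval with endpoints $f(\nu-)$ and $f(\nu+)$.*

**PROOF.** With probability one no observation equals $a$, so all $\mu(L_i)$ are positive, and $\Delta_n\to0$ by the Glivenko–Cantelli theorem. By symmetry we may suppose $\nu<a$. For $c\le\nu'<\nu<\nu''<a$, Lemma 4.1 and monotonicity give

$$f(\nu')-\frac{2\Delta_n}{\mu([\nu',\nu])}\le\hat f_n(\nu)\le f(\nu'')+\frac{2\Delta_n}{\mu([\nu,\nu''])}.\tag{4.2}$$

Let $n\to\infty$, and then let $\nu'$ and $\nu''$ tend to $\nu$. When $\nu=c$, only the upper bound is needed. ∎

In Example 1.3 write $\nu'<\nu$ when the inequality is strict in every coordinate. Put $f(\nu-)=\sup_{\nu'<\nu}f(\nu')$ and $f(\nu+)=\inf_{\nu''>\nu}f(\nu'')$, an empty supremum being zero. Theorem 4.4 of [11] is the next result for $r=2$ and bounded $f$.

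**THEOREM 4.2.** *In Example 1.3, with probability one, for every $\nu\in\Omega$,*

$$f(\nu-)\le\liminf_n\hat f_n(\nu)\le\limsup_n\hat f_n(\nu)\le f(\nu+).$$

**PROOF.** Each $L_i$ is a box of positive measure. Lemma 4.1 gives (4.2) for $\nu'<\nu<\nu''$, with boxes in place of intervals; if there is no $\nu'<\nu$, only the upper bound is needed. It therefore suffices to show that $\Delta_n\to0$ with probability one. We use the classical grid argument (Blum [2]; see also [11, Lemma 4.1]).

Cut $\Omega$ into $m^r$ equal half-open cubes $Q$. These fall into at most $rm^{r-1}$ chains in the direction $(1,\dots,1)$. If a cube meets $L\in\mathcal L$, all later cubes of its chain lie in $L$. Hence at most one cube in each chain meets both $L$ and its complement, and such cubes have total measure at most $r/m$. Approximating $L$ from inside and outside by unions of cubes, we obtain

$$\Delta_n\le\sum_Q|P_n(Q)-P(Q)|+\sup\{P(A):\mu(A)\le r/m\}.$$

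By the strong law of large numbers, with probability one the sum tends to zero for every $m$. The last term tends to zero as $m\to\infty$, because $f$ is integrable. ∎

## 5. On measure spaces which are not totally finite

Let $\mu$ now be arbitrary. If some $L_i$ has infinite measure, then every $\mathcal L$-measurable density $h$ vanishes at $\omega_i$. Otherwise $[h\ge h(\omega_i)]$ would be a member of $\mathcal L$ of finite measure containing $\omega_i$. In this case all likelihoods are zero.

If $0<\mu(L_i)<\infty$ for all $i$, then Theorems 3.1 and 3.2 hold with the same proofs, which use only the finiteness of $\mu(S)$. The set $K$ is unchanged when $\Omega$ is replaced by $S$. So, provided the occupied cells have positive measure, the estimate is the conditional expectation of Theorem 3.3 computed on $S$ and extended by zero. Lemma 4.1 also remains true, since $U$ and $V$ have measure at most $1/t$. In particular, Theorem 4.1 holds for a density on the whole line which is unimodal at a given point $a$.
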